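\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathcal{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title[Real histories square the volatility]{Real histories square the volatility of a crowded, regularized Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Minority Game ($MG$) with binary strategies and sign payoff in the thermodynamic limit, where $\alpha=2^m/N$ is fixed. The game is regularized: scores are updated (with clipped increments) once every $\delta 2^m$ rounds, the outcome carries Gaussian noise of strength $\eta$ and is reversed with probability $\epsilon$, and the history is restarted every $m^2$ rounds. For every $\alpha$, on time intervals of order $2^m$, we prove convergence to an effective game in which real histories are described by a recursion on a binary tree. We then solve this game as $\alpha\to0$, with $\eta\in(0,1]$ fixed, $\epsilon\le e^{-1/\alpha}$ and $\delta\le\epsilon^3$. In each fixed period of $2^{m+1}$ rounds, the volatility of the limiting attendance law is asymptotic to $(4\pi\alpha)^{-1}$ for random histories and to $(1+\eta^2)^{-1}(4\pi\alpha)^{-2}$ for real histories. Memory therefore changes the exponent of the crowded region. In the same regime we find the number of states in odd occurrence and the exponential rate at which the period two dynamics fails.
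\end{abstract}

\maketitle

\section{Introduction}

In the Minority Game ($MG$) of Challet and Zhang \cite{CZ}, $N$ agents repeatedly choose between two sides, $+1$ and $-1$, and the less crowded side wins. All agents see the same \emph{state} $\mu\in\{-1,1\}^m$, which takes $\HH=2^m$ values. A \emph{strategy} assigns a side to every state. Each agent is dealt two random strategies once and for all. She gives a virtual point to a strategy whenever it predicts the winning side, and plays the one with more points. Under the standard updating rule, $\mu$ is the real history, that is, the list of the last $m$ winning sides. In the variant $MG_{rand}$ of Cavagna \cite{Ca}, it is drawn at random in each round.

The main observable is the volatility $z=\sigma^2/N$, the time average of $(N_+-N/2)^2/N$, where $N_\pm$ is the number of agents choosing $\pm1$. It is usually regarded as a function of $\alpha=\HH/N$ that grows like $1/\alpha$ in the crowded region $\alpha\ll1$ \cite{SMR,MLRS}. Whether it depends on the updating rule has long been debated. Cavagna's simulations suggested that it does not. Challet and Marsili \cite{CM} found a dependence in the asymmetric phase, but none in the symmetric phase, which contains the crowded region. Larger simulations by Ho, Man, Chow and Chau \cite{Ho} then showed that for $\alpha\lesssim0.2$ real histories give a larger $z$, which moreover increases with $N$ at fixed $\alpha$. They attributed this to a tendency of the game to reset itself every $2\HH$ rounds, and asked for an analytic solution that takes this periodicity into account. The period is related to Eulerian circuits of the de Bruijn graph \cite{JHJ}.

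The crowded region is governed by the \emph{Period Two Dynamics} (PTD) of \cite{MLRS}: an even occurrence of a state almost always reverses the outcome of the preceding odd occurrence. Let $x(\mu)$ be the sum of the past outcomes at $\mu$, and let $n_o$ be the number of states that have occurred an odd number of times. As long as the PTD holds, $|x(\mu)|$ is $1$ for those states and $0$ for the others. Acosta, Caridi, Guala and Marenco \cite{ACGM} solved the Full Strategy Minority Game, which contains every possible agent, and treated the $MG$ as a statistical sample of it. For large $n_o$, their calculation gives the \emph{sampling formula}
\begin{equation}\label{sample}
\frac{N_+-N_-}{\sqrt N}\approx G+\frac{x(\mu)}{\sqrt{\pi\alpha\rho}},\qquad \rho=\frac{n_o}{\HH},
\end{equation}
with $G$ standard normal. For the $MG_{rand}$ this leads to $z\approx1/4+1/(4\pi\alpha)$. For real histories the law of $n_o$ had to be simulated. The approach also stops at the first failure of the PTD, and it neglects the dependence of $x$ on the sample. Both points matter when $N\to\infty$ at fixed $\alpha$.

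For that limit, Coolen \cite{Co} derived closed equations for real histories and linear payoff by the non-rigorous generating functional method. They involve an effective agent and an effective attendance process. He concluded that, in the symmetric phase, differences between real and random histories are confined to dynamical phenomena or to states without time-translation invariance.

In this paper we prove a thermodynamic limit for a regularized $MG$ with real histories (Theorem \ref{limit}), and we solve it in the crowded region (Theorem \ref{main}). The limit is not time-translation invariant. In each fixed period of $2\HH$ rounds, as $\alpha\to0$,
\begin{equation}\label{headline}
z_{MG_{rand}}\sim\frac1{4\pi\alpha},\qquad
z_{MG}\sim\frac1{1+\eta^2}\Big(\frac1{4\pi\alpha}\Big)^2 ,
\end{equation}
where $\eta>0$ is a noise level that may be taken arbitrarily small. The regularization has three parts, specified in Subsection \ref{rules}. Scores are updated in short blocks of rounds, as in \cite{GS}, the outcome is slightly noisy, and the history is restarted every $m^2$ rounds. The strategies are the original quenched binary ones, and the state is the true history in all but a fraction $1/m$ of the rounds. In \eqref{headline}, the limit $N\to\infty$ is taken first, and $z$ is computed from the limiting law of the attendance. The block length divided by $\HH$ and the probability of reversing an outcome are exponentially small in $1/\alpha$, or smaller.

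The mechanism is the following. Under the PTD, the two edges of the de Bruijn graph that leave a state are used equally often. The two edges that enter it turn out to be asymptotically independent. Together these facts force almost every edge to be used once per period, so $\rho$ returns almost to zero at the end of each period. The time average of $1/(\alpha\rho)$ then diverges logarithmically. The divergence is cut off by the failures of the PTD, whose density is exponentially small in $1/\alpha$. The logarithm thus supplies a second factor $1/\alpha$.

\section{The Effective Minority Game}

\subsection{Rules of the finite game}\label{rules}

Fix $\alpha>0$, $\delta,\epsilon\in(0,1/2)$ and $\eta\in(0,1]$, and let $m\to\infty$ with $\HH/N\to\alpha$. The two strategies of agent $i$ are written $\omega_i\pm\xi_i$. All $2N$ strategies are independent and uniform in $\{-1,1\}^{\HH}$. The first strategy of agent $i$ leads the second by $\xi_i\cdot x$ virtual points.

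\emph{Sessions.} The rounds are grouped into sessions of $T=m^2$ rounds. In the $MG$, the first state of a session is uniform. Each later state is obtained by deleting the oldest letter and appending the last outcome. In the $MG_{rand}$, all states are independent and uniform.

\emph{Blocks.} The sessions are grouped into blocks $n=0,1,\dots$ of $\lfloor\delta\HH/T\rfloor$ sessions. Let $M_n^\pm(\mu)$ count the rounds of block $n$ with state $\mu$ and outcome $\pm1$, and let $M_n=M_n^++M_n^-$ be the number of visits. Put $x_0=0$, and let $x_{n+1}(\mu)-x_n(\mu)$ be $M_n^+(\mu)-M_n^-(\mu)$, clipped to $[-m,m]$. Throughout block $n$, agent $i$ plays $\omega_i+s_n(i)\xi_i$, where $s_n(i)=\sgn(\xi_i\cdot x_n)$ and ties are broken by fair coins. The normalized attendance $(N_+-N_-)/\sqrt N$ at state $\mu$ is then
\[
A_n(\mu)=N^{-1/2}\sum_i\big(\omega_i(\mu)+s_n(i)\xi_i(\mu)\big).
\]

\emph{Outcomes.} The outcome of a round is $-\sgn(A_n(\mu)+\eta Z)$, with a fresh standard normal $Z$, and it is reversed with probability $\epsilon$. We call $Z$ and the reversal the \emph{noise} of the visit. The outcome is $+1$ with probability $\varphi(A_n(\mu))$, where $\varphi(a)=\epsilon+(1-2\epsilon)\Phi(-a/\eta)$ and $\Phi$ is the standard normal distribution function.

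The game of \cite{CZ} has a single session, updates the scores in every round, and has $\eta=\epsilon=0$. From now on $MG$ and $MG_{rand}$ denote the regularized games.

\subsection{Histories on a tree}

The \emph{record} of a state before block $n$ is $h_n=(M_l^+,M_l^-)_{l<n}$. Its \emph{mark} in block $n$ is the probability $p$ of the outcome $+1$. To \emph{mirror} a state is to exchange $+$ and $-$ in its record and to replace $p$ by $1-p$. A \emph{kernel} $K_n(dp\mid h_n)$ gives a law on $[\epsilon,1-\epsilon]$ for each record, and is required to commute with mirroring.

Seen backwards from a typical state, the de Bruijn graph is a binary tree. Take the infinite rooted binary tree, with its edges directed towards the root. Given kernels $K_0,K_1,\dots$, we build records on it block by block. In block $n$, every vertex $v$ independently draws a mark $p(v)$ from $K_n(\cdot\mid h_n(v))$. A token at $v$ registers the outcome $+1$ with probability $p(v)$ and moves on. Otherwise it registers $-1$ and leaves the tree. At the root it leaves in either case. Put
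\[
u_0(v)=1,\qquad u_{j+1}(v)=\sum_{v'\to v}p(v')u_j(v').
\]

For a finite lifetime $T$, a Poisson number of tokens with mean $\delta/T$ is born at each vertex, and each token lives for $T$ rounds. Given the marks, the number of tokens that reach $v$ at age $j<T$ is Poisson with mean $\delta u_j(v)/T$. For $T=\infty$ we use the limit $u_\infty$ provided by Lemma \ref{cascade}. We place independent Poisson numbers of tokens, with means $\delta u_\infty(v)$, at the vertices of depth $d$. The resulting laws are consistent as $d$ varies.

In both cases, induction on the blocks shows two symmetries. The subtrees at the two predecessors of the root are independent copies of the whole tree, and the law is invariant under mirroring the root. The next lemma is the usual moment calculation for a multiplicative cascade \cite{KP}.

\begin{lemma}\label{cascade}
For all kernels and all integers $j\ge0$, $r\ge1$,
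\[
\E u_j=1,\qquad \E(u_{j+1}-u_j)^2\le(1-\epsilon)^j,\qquad \E u_j^r\le r!\,\epsilon^{1-r}.
\]
\end{lemma}

\begin{proof}
Let $p$ be the mark of the root, and let $f$ be a function of the other vertices. Mirroring gives $2\E[p^rf]=\E[(p^r+(1-p)^r)f]$. The factor on the right is $1$ for $r=1$ and at most $1-\epsilon$ for $r\ge2$. Apply this at the two predecessors. We get $\E u_j=1$. Also, for $j\ge1$, $u_{j+1}-u_j$ is a sum of two independent centered terms, which gives the second bound. Finally, for $r\ge2$,
\[
\E u_{j+1}^r\le(1-\epsilon)\E u_j^r+\frac14\sum_{0<i<r}\binom ri\E u_j^i\,\E u_j^{r-i}.
\]
Let $c_1=1$ and $c_r=\frac14\sum_{0<i<r}c_ic_{r-i}$. Then $4^{r-1}c_r$ is a Catalan number, so $4^{1-r}\le c_r\le1$. Induction on $j$ gives $\E u_j^r\le r!\,c_r\epsilon^{1-r}$.
\end{proof}

\subsection{Agents and dynamics of the effective game}

The Effective Minority Game ($EMG$) consists of one state and one agent, in the spirit of \cite{Co}. The state is driven by three independent inputs: numbers of visits $(M_n)$, a centered Gaussian sequence $(G_n)$, and the noises of the visits, whose normal parts we call $Z_{nj}$. Starting from $X_0=0$, set
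\begin{equation}\label{state}
A_n=G_n+\frac1{\sqrt{2\alpha}}\sum_{l=1}^nR_{nl}X_l,\qquad X_{n+1}=X_n+M_n^+-M_n^-,
\end{equation}
where the outcomes of the $M_n$ visits are drawn from $A_n$ as in Subsection \ref{rules}. The agent is driven by a fair sign $s_0$ and an independent centered Gaussian sequence $(g_n)_{n\ge1}$:
\begin{equation}\label{agent}
q_n=g_n+\sqrt{\frac\alpha2}\sum_{l=0}^{n-1}\Gamma_{nl}s_l,\qquad s_n=\sgn q_n .
\end{equation}
The two are linked by
\begin{equation}\label{links}
\begin{gathered}
\E G_nG_l=\tfrac12(1+\E s_ns_l),\qquad \E g_ng_l=\E X_nX_l,\\
\Gamma_{nl}=\frac1\eta\,\E\Big[X_n\sum_{j=1}^{M_l}Z_{lj}\Big],\qquad
\sum_{l=1}^nR_{nl}\,\E g_lg_j=\E s_ng_j\quad(1\le j\le n).
\end{gathered}
\end{equation}
Each block has, with positive probability, an outcome not determined by the past. Hence $(g_1,\dots,g_n)$ is nondegenerate, $R$ is well defined, and $q_n$ has no atoms.

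For random histories the $M_n$ are independent and Poisson with mean $\delta$. For real histories, let $K_n$ be the conditional law of $\varphi(A_n)$ given the record $h_n$, and let $(M_n)$ have the law of the visits to the root of the tree with these kernels and $T=\infty$.

These definitions form an explicit recursion. The state up to $X_n$ determines in turn $\Gamma_{n\cdot}$, the law of $s_n$, $R_{n\cdot}$, and the laws of $A_n$, $M_n$ and $X_{n+1}$. The state and the root of the tree have records with the same law, since in both cases the record is generated by the kernels once the visits are given. Consequently, for real histories,
\begin{equation}\label{rde}
(M_n)_{n}\ \text{has the law of a sum of two independent copies of}\ (M_n^+)_{n}.
\end{equation}

\begin{theorem}\label{limit}
Fix the parameters of Subsection \ref{rules} and $n\ge0$. For either updating rule, the empirical law over $\mu$ of $(h_n(\mu),A_0(\mu),\dots,A_n(\mu))$ converges weakly, in probability, to the law of $(h_n,A_0,\dots,A_n)$ in the $EMG$.
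\end{theorem}

The average of $M_n(\mu)$ tends to $\delta=\E M_n$. So the empirical law of the attendance over the rounds of block $n$ converges to $\delta^{-1}\E[M_n;A_n\in\cdot\,]$. Write $\theta_n=n\delta$ for the time in units of $\HH$ rounds. For an integer $k\ge1$, the $k$th \emph{period} and its volatility are
\[
I_k=\{n:2k-1\le\theta_n<2k+1\},\qquad z_k=\frac1{4\delta|I_k|}\sum_{n\in I_k}\E[M_nA_n^2].
\]
Thus $z_k$ is the limit of the average of $\min\{(N_+-N/2)^2/N,B\}$ over the period, when first $m\to\infty$ and then $B\to\infty$. In particular, the untruncated average is at least $z_k-o(1)$ with probability tending to one.

\begin{theorem}\label{main}
Fix $\eta\in(0,1]$ and $k\ge1$, and put $\Lambda=1/(\pi\alpha(1+\eta^2))$. The following holds as $\alpha\to0$, uniformly in $0<\epsilon\le e^{-1/\alpha}$ and $0<\delta\le\epsilon^3$.
\begin{enumerate}
\item[(i)] For random histories, $z_k\sim(4\pi\alpha)^{-1}$. For real histories,
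\[
z_k\sim\frac1{16\pi^2(1+\eta^2)\alpha^2}.
\]
\item[(ii)] For real histories, the limit of $n_o/\HH$ at the start of block $n\in I_k$ is $2y(1-y)+o(1)$, where $y$ is the fractional part of $\theta_n/2$. Its minimum over $I_k$ is $e^{-(1/2+o(1))\Lambda}$.
\item[(iii)] For real histories, the limiting fraction of states that break the PTD, in the sense that $|x_n(\mu)|\ge2$ for some $\theta_n\le2k+1$, is $e^{-(1+o(1))\Lambda}$.
\end{enumerate}
\end{theorem}

By (ii), at a uniform time of the period, $n_o/\HH$ has the limiting density $(1-2\rho)^{-1/2}$ on $(0,1/2)$. As $\eta\to0$, the rate in (iii) becomes that of the probability $\Phi(-\sqrt{2/(\pi\alpha)})$ obtained in \cite{ACGM} for the first failure of the PTD.

\section{From the MG to the EMG}

The agents and the histories can be treated separately. The agents are not affected by the way the states are connected, and the histories see the agents only through marks that are exchangeable among states with the same record.

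\subsection{Distribution of the attendance}

We use the state evolution theorem for first order methods in the following form \cite[Section 3]{Han}. Let $\mathsf W$ be an $N\times\HH$ matrix such that the entries of $\sqrt\HH\,\mathsf W$ are independent copies of a bounded variable with mean $0$ and variance $1$. Consider the iteration $a_n=\mathsf W^{\top}s_n$, $q_n=\mathsf Wx_n$. Here $s_0$ is a given vector of signs, $x_{n+1}(\mu)$ is a function of $a_0(\mu),\dots,a_n(\mu)$, and $s_n(i)$ is a function of $q_n(i)$. These functions may depend on $\mu$ and $i$, but they are nonrandom, uniformly bounded and uniformly Lipschitz. Fix the number of steps. Then the averages over $\mu$, or over $i$, of test functions of the same kind differ by $o(1)$, in probability, from their expectations under the scalar recursions
\begin{align*}
a_n(\mu)&=G'_n+\sum_{1\le l\le n}\Big(\frac1\HH\sum_i\E\frac{\partial s_n(i)}{\partial g_l}\Big)x_l(\mu),\\
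q_n(i)&=g_n+\sum_{0\le l<n}\Big(\frac1\HH\sum_\mu\E\frac{\partial x_n(\mu)}{\partial G'_l}\Big)s_l(i).
\end{align*}
The sequences $G'$ and $g$ are centered Gaussian, with covariances $\HH^{-1}\sum_i\E s_n(i)s_l(i)$ and $\HH^{-1}\sum_\mu\E x_n(\mu)x_l(\mu)$.

Call a sequence of nonrandom arrays $(M_l(\mu))_{l<n}$ \emph{admissible} if its empirical law converges to that of $(M_l)_{l<n}$, and if $M_l(\mu)$ and $\min(M_l(\mu),m)^2$ are uniformly integrable for uniform $\mu$.

\begin{lemma}\label{prescribed}
Consider the game in which state $\mu$ is played exactly $M_l(\mu)$ times in block $l$, for an admissible array. The empirical law of $(h_n,A_0,\dots,A_n)$ lies outside any given weak neighborhood of its $EMG$ law with probability at most $e^{-c\HH}$, for some $c>0$ and all large $m$.
\end{lemma}

\begin{proof}
Let $\mathsf W$ have rows $\sqrt{2/\HH}\,\xi_i$. Then $A_l=\Omega+\sqrt{\HH/2N}\,\mathsf W^\top s_l$, with $\Omega=N^{-1/2}\sum_i\omega_i$. Outside an event of probability $e^{-\HH}$, the matrices with rows $\xi_i$ and $\omega_i$ have norm $O(\sqrt\HH)$.

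We first describe a comparison between two runs, with distances measured in root mean square. Suppose that in one run the arguments of the signs, $\mathsf Wx_l$ for $l\ge1$ and $A_l+\eta Z$, have empirical laws close to fixed atomless laws. If the two vectors $x_l$ are close, then so are the vectors $\mathsf Wx_l$, by the norm bound. The $s_l$ are then close because there is no atom at zero, and the $A_l$ by the norm bound. The outcomes are close at most states, again because there is no atom. Uniform integrability now shows that the $x_{l+1}$ are close.

Given $\mathsf W$, the coordinates of $\Omega$ are independent normalized sums of about $N/2$ fair signs. So $\Omega$ can be coupled, at distance $o(1)$, to independent $N(0,1/2)$ variables that are independent of $\mathsf W$. Make this replacement. Also replace the sign, in the choices for $l\ge1$ and in the outcomes, by a ramp of slope $B$, and ignore all visits after the $B$th to a state in a block.

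Conditionally on $\Omega$, $s_0$ and the noises, the quoted theorem applies. By the law of large numbers and Gaussian integration by parts, it gives \eqref{state}--\eqref{links} with the same ramps and cutoff. As $B\to\infty$ this system converges to the $EMG$, by induction on the blocks, since the covariance of $g$ is invertible and the arguments of the signs have no atoms. The comparison proves convergence in probability for the original run, including the laws of the arguments of the signs.

The run is a function of $N+\HH$ independent inputs: the strategies and coins of each agent, and the noises of each state. Suppose that the event in the statement had probability $e^{-o(\HH)}$ along a subsequence. By concentration in product spaces \cite{McD}, there would be a run in this event and a convergent run, both obeying the norm bounds, that differ in $o(\HH)$ inputs. The agents that differ contribute $o(1)$ to the distance between the attendances, by the norm bounds. The states that differ contribute $o(1)$ to the distance between the $x_l$, by uniform integrability. The comparison then shows that both runs have the same limit, a contradiction.
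\end{proof}

\begin{lemma}\label{posterior}
Condition the $MG$ on the records $(h_n(\mu))_\mu$. The law of the marks $\varphi(A_n(\mu))$ is invariant under all permutations and mirrorings of states that preserve the records. If the visits are admissible and the empirical law of the records converges to its $EMG$ law, then so does that of $(h_n,A_0,\dots,A_n)$, in conditional probability.
\end{lemma}

\begin{proof}
Given the strategies and coins of the agents, the probability of the records is
\[
c(h)\prod_{l<n}\prod_\mu\varphi(A_l(\mu))^{M_l^+(\mu)}\varphi(-A_l(\mu))^{M_l^-(\mu)} .
\]
The factor $c(h)$ counts the ways to arrange the rounds, and does not depend on the agents. The conditional law of the agents is therefore the same as in the game of Lemma \ref{prescribed} with the same visits. This gives the invariance.

By symmetry we may condition that game only on the empirical law of its records. In view of Lemma \ref{prescribed}, it suffices to show that the prescribed empirical law has probability $e^{-o(\HH)}$. Let $\mathcal E_l$ be the event that the pairs $((M_j)_{j<n},h_l)$ have the prescribed multiplicities, and assume $\PP(\mathcal E_l)=e^{-o(\HH)}$. By Lemma \ref{prescribed}, given $\mathcal E_l$, these pairs have the correct limiting joint law with $A_l$.

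In block $l$, set aside each state with probability $\gamma$. Also set aside all states whose vector of visits lies outside a large finite subset of its limiting support. By the law of large numbers, with probability tending to one the other states produce no value of the next pair more often than prescribed. The states set aside then produce exactly the missing values with probability at least $\epsilon^v$, where $v$ is their number of visits. By uniform integrability, $v/\HH$ can be made arbitrarily small. Hence $\PP(\mathcal E_{l+1})=e^{-o(\HH)}$.
\end{proof}

\subsection{Distribution of the visits}

Let $\hat K_n(\cdot\mid h)$ be the empirical law of the marks of block $n$ over the states and mirrored states with record $h$. If there are none, let it be the point mass at $1/2$. Let $\hat\E$ denote expectation on the tree with the random kernels $\hat K_l$ and lifetime $T=m^2$.

The backward paths of length at most $d$ from a state $\mu$ form a binary tree $\mathcal T_d(\mu)$. We decorate it with the records and marks of its states, and mirror every vertex whose edge towards the root has outcome $-1$. Write $\langle F\rangle=\HH^{-1}\sum_\mu F(\mathcal T_d(\mu))$.

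A nonnegative quantity is \emph{negligible} if its expectation is $O(m^{-D})$ for every $D$. A nonrandom family of functions $|F|\le1$ is \emph{small} if it has depth $d=O(\log m)$ and cardinality at most $\exp(m^{O(1)})$. We need this precision because errors accumulate over the $T$ rounds of a session.

\begin{lemma}\label{local}
In the $MG$, for every $n$ and every small family of functions of the records $h_n$, the quantity $\max_F|\langle F\rangle-\hat\E F|$ is negligible.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Assume the statement for $n$. Each state occurs fewer than $2^{d+1}$ times in all the trees together. If $\mathcal T_d(\mu)$ contains a state twice, then $\mu_1\cdots\mu_{m-d}$ has a period at most $d$. This happens for a negligible fraction of the roots, which we disregard.

\emph{Adding the marks.} We extend the statement to small families of functions that also depend on the marks of block $n$, with Lipschitz constant $m^{O(1)}$ in the marks. Condition on the records and on $\hat K_n$. Group the states into classes whose records agree up to mirroring. By Lemma \ref{posterior}, the marks are arranged uniformly within each class, with independent fair mirrorings if the record equals its own mirror. One transposition or mirroring changes $\langle F\rangle$ by $O(2^d/\HH)$. By Azuma's inequality and a union bound, $\langle F\rangle$ differs negligibly from its conditional mean, uniformly over the family.

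Let $B$ be a large power of $m$. At most $n\HH/B$ states have more than $B$ visits, and the other states fall into at most $(B+1)^{2n}$ classes. So only a negligible fraction of the trees meet a class with fewer than $\sqrt\HH$ members. On the other trees, sampling the marks with replacement changes their law by $O(4^d/\sqrt\HH)$. The conditional mean is therefore $\langle\hat K_nF\rangle$ up to a negligible error, where $\hat K_nF$ is the average of $F$ over independent marks.

Restrict $\hat K_n$ to records with at most $B$ visits. Round the marks to a grid of mesh $1/B$, and the probabilities to a grid of mesh $B^{-2}$. This changes $\langle\hat K_nF\rangle$ and $\hat\E\hat K_nF$ by $m^{O(1)}/B$, with an exponent independent of $B$. There are $\exp(m^{O(1)})$ rounded kernels, so the resulting functions lie in a small family. The induction hypothesis applies to them. Since $B$ is an arbitrary power of $m$, the extension follows.

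\emph{Playing the block.} Given the marks, the sessions are independent runs of one Markov chain. A session is at $\mu$ at age $j$ with probability $u_j(\mu)/\HH$. Let $r$ be a large multiple of $\log m$. Apply the extension to $2^{-r-1}|u_{r+1}-u_r|$, and use Lemma \ref{cascade}. Since a Markov kernel contracts $\ell^1$, we obtain
\begin{equation}\label{ages}
\E\max_{r\le j\le T}\langle|u_j-u_r|\rangle\le T\,\E\langle|u_{r+1}-u_r|\rangle\le T(1-\epsilon)^{r/2}+O(m^{-D})
\end{equation}
for every $D$. Changing one session changes $\langle F\rangle$ by $O(2^dT/\HH)$. So, for functions of the new records $h_{n+1}$, it is again enough to compute the conditional mean.

A \emph{passage} through $\mathcal T_d(\mu)$ is a maximal run of rounds that follows the edges of this tree. It begins at a leaf or at the start of a session. Two passages in one session force the word $\mu_1\cdots\mu_{m-d}$ to occur twice among the $m+T$ letters of the session. The probability that any word of this length occurs twice is at most $(m+T)^2(1-\epsilon)^{m-d}$. We may discard such sessions at a negligible cost, on average over $\mu$.

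Classify the remaining passages by their first vertex, initial age and outcomes. Their numbers are multinomial. The total variation distance to independent Poisson numbers with the same means is at most the probability that a given session meets the tree. This is $O(2^dT/\HH)$ on average over $\mu$. Up to negligible errors, the means are those of the tree process.

Finally, replace $u_j$ by $u_{\min(j,r)}$ in these means, both in the game and on the tree. By \eqref{ages} and Lemma \ref{cascade}, this costs at most $2^dT(1-\epsilon)^{r/2}$ plus a negligible term in each case. The mean of $F$ has now become a function of the records $h_n$ and the marks up to depth $d+r$, with Lipschitz constant $m^{O(1)}$. The extension applies to it. Since $r/\log m$ is arbitrary, the statement holds for $n+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
For the $MG_{rand}$, condition on the states drawn and apply Lemma \ref{prescribed}.

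For the $MG$, assume that $\hat K_l(\cdot\mid h)\to K_l(\cdot\mid h)$ in probability, for all $l<n$ and all records $h$ of positive probability. Then the law of $h_n$ under $\hat\E$ converges to its $EMG$ law. Indeed, on a subtree of depth $d$, Lemma \ref{cascade} allows us to replace all $u_j$ with $r\le j\le\infty$ by $u_r$, at a cost $O(2^d(1-\epsilon)^{r/2})$ that is uniform in the kernels. Tokens younger than $r$, and tokens that are born or die in the subtree, disappear as $T\to\infty$. Doing this for each of the $n$ blocks leaves a computation on a finite tree that is continuous in the kernels.

By Lemma \ref{local}, the empirical law of $h_n$ converges. The visits are uniformly integrable because their means converge as well. Lemma \ref{local}, applied to $m^{-3}\min(M_l,m)^3$, and Lemma \ref{cascade} bound the third moment of $\min(M_l,m)$. So, along subsequences, the hypotheses of Lemma \ref{posterior} hold almost surely. That lemma gives the theorem for $n$. It also gives $\hat K_n\to K_n$, which continues the induction.
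\end{proof}

\section{The crowded region}

We now work in the $EMG$. Fix $\eta$ and a horizon $\tau$, and consider only blocks with $\theta_n\le\tau$. Assume $\epsilon\le e^{-1/\alpha}$ and $\delta\le\epsilon^3$. Constants $c,C$ depend only on $\eta$ and $\tau$. All $o(1)$ terms refer to $\alpha\to0$ and are uniform in $\epsilon$, $\delta$ and the block. Put
\begin{gather*}
V_n=\sum_{l<n}M_l,\qquad Y_n^\pm=\sum_{l<n}M_l^\pm,\qquad M_n^*=\max_{l<n}M_l,\qquad X_n^*=\max_{l\le n}|X_l|,\\
\rho_n=\E X_n^2,\qquad b_n=(\pi\alpha\rho_n)^{-1/2},\qquad b_0=\infty .
\end{gather*}
By Lemma \ref{cascade}, the $r$th factorial moment of $M_n$ is at most $r!\,\delta\epsilon^{2r-2}$ for either rule. Hence
\begin{equation}\label{bursts}
\E M_n=\delta,\qquad \E[M_n^2;M_n\ge2]\le4\delta\epsilon^2,\qquad \E(e^{M_n}-1)\le C\delta .
\end{equation}
The main step is a pointwise version of the sampling formula \eqref{sample}. It has to be pointwise because the volatility depends on exponentially rare failures of the PTD.

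\begin{proposition}\label{sampling}
For small $\alpha$, either updating rule and every $n\ge1$ with $\theta_n\le\tau$,
\begin{equation}\label{S}
\rho_n\le1\qquad\text{and}\qquad|A_n-G_n-b_nX_n|\le\alpha^{1/4}b_nX_n^* .
\end{equation}
\end{proposition}

The proof is by induction. In Lemmas \ref{regular}--\ref{weighted} we assume \eqref{S} for all blocks before $n$. Their conclusions then also hold with $n$ replaced by any earlier block.

\subsection{Validity and failure of the PTD}

Call a visit in block $l$ \emph{exceptional} if its outcome is reversed or if $|G_l+\eta Z|\ge(1-2\alpha^{1/4})b_l$. Given the numbers of visits, a visit before block $n$ is exceptional with probability at most
\[
\beta=\epsilon+2\exp\Big(-\frac{(1-2\alpha^{1/4})^2\Lambda}{2\bar\rho}\Big),\qquad
\bar\rho=\max\Big(\frac12,\max_{l<n}\rho_l\Big)\le1 .
\]
Let $e_n$ be the number of exceptional visits before block $n$. The state is \emph{irregular} if $e_n\ge1$ or $M_n^*\ge2$. We denote this event by $\II_n$.

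We will also use an identity for real histories. By \eqref{rde}, $\Var V_n=2\Var Y_n^+$. On the other hand $V_n=Y_n^++Y_n^-$ and $X_n=Y_n^+-Y_n^-$, so $\Var V_n+\rho_n=4\Var Y_n^+$. Therefore
\begin{equation}\label{variance}
\rho_n=\Var V_n=2\Var Y_n^+ .
\end{equation}

\begin{lemma}\label{regular}
Off $\II_n$, for all $l\le n$, $|X_l|$ is $1$ if $V_l$ is odd and $0$ if $V_l$ is even. Moreover
\[
\PP(\II_n)\le C\beta\theta_n,\qquad \E[X_n^2;\II_n]\le C\beta(\theta_n+\rho_n),\qquad \|V_n\|_r\le Cr\quad(r\ge1).
\]
\end{lemma}

\begin{proof}
If $X_l\ne0$ and $|X_l|\ge X_l^*/2$, then by \eqref{S} every nonexceptional visit of block $l$ has outcome $-\sgn X_l$. This gives the first claim. In this case $|X_{l+1}|\le\max(|X_l|+e_{l+1}-e_l,M_l)$. In the remaining case $|X_{l+1}|\le X_l^*/2+M_l$. By induction,
\begin{equation}\label{maxX}
X_n^*\le2M_n^*+e_n .
\end{equation}
We have $\E e_n\le\beta\theta_n$ and $\E e_n^2\le\beta\E V_n^2\le C\beta(\theta_n+\rho_n)$. With \eqref{bursts} and \eqref{maxX}, this gives the first two bounds.

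The last bound is clear for random histories. For real ones, condition on visits with $V_n\ge8M_n^*$. With probability at least $1-4\beta\ge1/2$ we have $e_n\le V_n/4$, and then $|X_n|\le V_n/2$. On this event $(Y_n^+)^r+(Y_n^-)^r\le\frac34V_n^r$ for $r\ge2$. Using \eqref{bursts},
\[
2\E(Y_n^+)^r\le\tfrac78\E V_n^r+8^r\E(M_n^*)^r\le\tfrac78\E V_n^r+C^rr!\,.
\]
Expand $\E V_n^r$ by \eqref{rde}. The numbers $a_r=\E V_n^r/r!$ satisfy $a_1\le\tau$ and $a_r\le8C^r+8\sum_{0<i<r}a_ia_{r-i}$. By comparison with the Catalan recursion, they grow at most exponentially.
\end{proof}

For real histories, let $\rho^0(\theta)=2y(1-y)$, where $y$ is the fractional part of $\theta/2$. For random histories, let $\rho^0(\theta)=(1-e^{-2\theta})/2$.

\begin{lemma}\label{profile}
We have $\beta=e^{-(1+o(1))\Lambda}$ and
\begin{equation}\label{rho}
\rho^0(\theta_n)\le\rho_n\le\rho^0(\theta_n)+e^{-(1/2+o(1))\Lambda}.
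\end{equation}
If $\theta_n\ge1$, then also $\rho_n\ge e^{-(1/2+o(1))\Lambda}$.
\end{lemma}

\begin{proof}
For random histories $\PP(V_n\text{ odd})=\rho^0(\theta_n)$, so $0\le\rho_n-\rho^0(\theta_n)\le C\beta$ by Lemma \ref{regular}.

For real histories, let $Y,Y'$ be independent copies of $Y_n^+$. For an integer $k$, put
\[
D_k(a,b)=|a-k|+|b-k|-|a+b-2k| .
\]
This is $2\min(|a-k|,|b-k|)$ if $a$ and $b$ lie on opposite sides of $k$, and $0$ otherwise. The pairs $(Y,Y')$ and $(Y_n^+,Y_n^-)$ have the same marginals, and by \eqref{rde} their sums have the same law. Hence
\begin{equation}\label{balance}
\E D_k(Y,Y')=\E D_k(Y_n^+,Y_n^-).
\end{equation}
It follows that $4\PP(Y<k)\PP(Y>k)\le\E[|X_n|;|X_n|\ge2]\le C\beta$ for all $k$. Take the largest $k$ with $\PP(Y<k)\le\sqrt\beta$. Then
\begin{equation}\label{twopoint}
\PP(Y\notin\{k,k+1\})\le C\sqrt\beta .
\end{equation}
For every integer $j$,
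\[
\Var Y=\E(Y-j)(Y-j-1)+(\theta_n/2-j)(j+1-\theta_n/2).
\]
The first term is nonnegative. For $j=k$ it is at most $C\sqrt\beta\log^2\beta$, by \eqref{twopoint} and the moment bound. The second term is at most $\rho^0(\theta_n)/2$, with equality for $j=\lfloor\theta_n/2\rfloor$. By \eqref{variance},
\[
0\le\rho_n-\rho^0(\theta_n)\le C\sqrt\beta\log^2\beta .
\]
For both rules these bounds hold at all earlier blocks too, and $\beta\le e^{-\Lambda/3}$. So $\bar\rho=1/2+o(1)$, which gives the stated size of $\beta$ and then \eqref{rho}.

For the last claim it remains to consider real histories with $\theta_n=2k+O(e^{-\Lambda/2})$ and $k\ge1$. Here $\E|Y-k|\le\E(Y-k)^2\le\rho_n$, by \eqref{variance} and \eqref{rho}. Since $D_k(a,b)\le2|a-k||b-k|$ for integers, \eqref{balance} gives
\begin{equation}\label{sqrt}
\rho_n^2\ge\PP(V_n=2k,\ X_n=2).
\end{equation}

We construct an event of this kind. By \eqref{twopoint}, each $Y_l^+$ with $l\le n$ is within total variation $e^{-c/\alpha}$ of the law on two consecutive integers with mean $\theta_l/2$. Moreover, $Y_l^+$ is nondecreasing in $l$. So, up to errors $e^{-c/\alpha}$, it makes exactly one jump between the times $2k-2$ and $\theta_n$, from $k-1$ to $k$, and the jump falls in a given subinterval with probability half its length.

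In \eqref{rde}, ask one copy to jump in $[2k-\frac32,2k-\frac54]$ and the other in $[2k-1,2k-1+\alpha]$. With probability at least $c\alpha$, we then have $V_n=2k$ and $M_n^*=1$, and the last two visits fall in blocks $i<j$ with $\rho_i\ge1/3$ and $\rho_j=1/2+o(1)$. Condition on such visits.

Let $U=G_j+\eta Z_{j1}$ and $b=(1+2\alpha^{1/4})b_j$. The event $-b-1\le U\le-b$ has probability $e^{-(1+o(1))\Lambda}$. For $l<j$, write $G_l=c_lU+\tilde G_l$ with $\tilde G$ independent of $U$. By \eqref{links}, $0\le c_l\le1/(1+\eta^2)$. We further require that:
\begin{itemize}
\item none of the $2k$ outcomes is reversed;
\item $|\tilde G_l|\le\alpha^{-1/4}$ at the first $2k-1$ visits;
\item $|Z|\le\alpha^{-1/4}$ at the first $2k-2$ visits;
\item $\eta Z_{i1}\le-3\alpha^{-1/4}$.
\end{itemize}
These requirements are independent of $U$ and have probability at least $e^{-C/\sqrt\alpha}$.

Since $\eta>0$ and $b_l\ge(1-o(1))b_j$, the first $2k-2$ visits are not exceptional. So $X_i=0$ and $X_i^*\le1$. By \eqref{S}, $A_i+\eta Z_{i1}<0$, and hence $X_j=1$. Then $A_j+\eta Z_{j1}\le U+(1+\alpha^{1/4})b_j<0$, and hence $X_n=2$. Thus
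\begin{equation}\label{failure}
\PP(V_n=2k,\ X_n=2)\ge e^{-(1+o(1))\Lambda},
\end{equation}
and \eqref{sqrt} finishes the proof.
\end{proof}

The \emph{duration} of a set $J$ of blocks is $\delta|J|$. Lemma \ref{profile} gives $\rho_l\ge c\operatorname{dist}(\theta_l,2\mathbb Z)$ and $\rho_l\ge c\delta$ for $1\le l\le n$. It also gives $\beta\theta_n=o(\rho_n)$. Therefore, for all $t>0$,
\begin{gather}
\{1\le l\le n:\rho_l\le t\}\ \text{is covered by $C$ intervals of total duration at most $Ct$},\label{zones}\\
\PP(X_n\ne0,\ \II_n^c)=\rho_n-\E[X_n^2;\II_n]=(1-o(1))\rho_n.\label{open}
\end{gather}

\subsection{Corrections to the sampling formula}

The terms of \eqref{state} with $l<n$ arise because the same agents have played before. To bound them, let $\sigma_{nl}^2$ be the conditional variance of $g_n$ given $g_1,\dots,g_l$, with $\sigma_{n0}^2=\rho_n$. Equivalently, $\sigma_{nl}$ is the $L^2$ distance from $X_n$ to the span of $X_1,\dots,X_l$. Put
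\[
w_{nl}=\sqrt{\frac\alpha2}\,\frac{|\Gamma_{nl}|}{\sigma_{nl}}\quad(0\le l<n),\qquad L(t)=4+|\log t| .
\]
The next lemma says that the state responds to a perturbation only as far as it receives fresh randomness. Its proof uses that $X_n$ is an integer.

\begin{lemma}\label{response}
If $J\subset\{0,\dots,n-1\}$ has duration at most $t\le C$, then
\[
\sum_{l\in J}|\Gamma_{nl}|\le CtL(t)^2,\qquad \sum_{l\in J}w_{nl}\le C\sqrt{\alpha t}\,L(t)^2 .
\]
\end{lemma}

\begin{proof}
Write $L=L(t)$. By \eqref{links}, $\sum_{l\in J}|\Gamma_{nl}|=\eta^{-1}\E X_nS_J$, where $S_J$ is a sum of the variables $\pm Z_{lj}$ over the visits in $J$. Given the visits, $S_J$ is centered normal with variance at most $V_n$. Hence $\|X_n\|_L$ and $\|S_J\|_L$ are at most $CL$. Also $\PP(S_J\ne0)\le t$. H\"older's inequality gives the bound $CL^2t^{1-2/L}\le CL^2t$.

Let $\Sigma_l=\sum_{l\le j<n}|\Gamma_{nj}|$ and $S=S_{\{l,\dots,n-1\}}$. Let $X_n'$ be obtained by resampling the noises of the blocks $l,\dots,n-1$. Then $\E X_n'S=0$. The resampling leaves $X_1,\dots,X_l$ unchanged, so $\E(X_n-X_n')^2\le2\sigma_{nl}^2$. Since $X_n-X_n'$ is an integer, the same bound holds for $\E|X_n-X_n'|^{L/(L-1)}$. By H\"older's inequality,
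\[
\Sigma_l=\eta^{-1}\E(X_n-X_n')S\le CL\,\sigma_{nl}^{2-2/L}.
\]
With $a=L/(2L-2)\le2/3$, comparison with an integral gives
\[
\sum_{l\in J}\frac{|\Gamma_{nl}|}{\sigma_{nl}}\le CL\sum_{l\in J}|\Gamma_{nl}|\,\Sigma_l^{-a}\le CL\Big(\sum_{l\in J}|\Gamma_{nl}|\Big)^{1-a}\le CL^2\sqrt t .\qedhere
\]
\end{proof}

In particular, $\sum_{l<j}w_{jl}\le C\sqrt\alpha$ for all $j\le n$. For $1\le l<j$, let
\[
W_{jl}=\sum_{l=i_0<i_1<\dots<i_r=j}\ \prod_{a=1}^r2w_{i_ai_{a-1}},
\]
where the sum runs over chains of all lengths. Summing a geometric series gives $\sum_lW_{jl}\le C\sqrt\alpha\le1/2$.

\begin{lemma}\label{chains}
We have $R_{nn}=(1+O(\sqrt\alpha))\sqrt{2/(\pi\rho_n)}$, and $|R_{nl}|\le2W_{nl}\,\rho_l^{-1/2}$ for $1\le l<n$.
\end{lemma}

\begin{proof}
Keep $g$ and $\Gamma$ fixed in \eqref{agent}, and replace the sign by a smooth increasing function $f$ with limits $\pm1$. By Gaussian integration by parts, the last equation of \eqref{links} then means $R_{nl}=\E[f'(q_n)\,\partial q_n/\partial g_l]$. For $i<j$, the chain rule gives
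\begin{equation}\label{chainrule}
\frac{\partial q_j}{\partial g_i}=\sum_{i=i_0<\dots<i_r=j}\ \prod_{a=1}^r\sqrt{\frac\alpha2}\,\Gamma_{i_ai_{a-1}}f'(q_{i_{a-1}}).
\end{equation}

Let $\E_l$ denote expectation given $s_0,g_1,\dots,g_l$. We claim that under $\E_l$ the density of $q_j$ is at most $1/\sigma_{jl}$, for all $0\le l<j\le n$. We use induction on $j$ and, for fixed $j$, downward induction on $l$. Let $\psi'$ be a smooth probability density with compact support, with primitive $|\psi|\le1/2$. Integration by parts gives
\[
\E_l[(g_j-\E_lg_j)\psi(q_j)]=\sigma_{jl}^2\,\E_l\psi'(q_j)+\sum_{l<i<j}\Cov_l(g_j,g_i)\,\E_l\Big[\psi'(q_j)\frac{\partial q_j}{\partial g_i}\Big].
\]
Insert \eqref{chainrule}, and take conditional expectations from the end of each chain to its beginning. The induction hypothesis and $\int f'=2$ bound the last expectation by $W_{ji}/\sigma_{il}$ in absolute value. Also $|\Cov_l(g_j,g_i)|\le\sigma_{jl}\sigma_{il}$, and the left side is at most $\sigma_{jl}/2$. Hence $\sigma_{jl}\E_l\psi'(q_j)\le1/2+\sum_iW_{ji}\le1$. This proves the claim.

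The same estimate of the chains now gives the bound on $R_{nl}$. It persists as $f$ tends to the sign, by \eqref{links} and the absence of atoms.

Finally, $\E s_ng_n=\rho_nR_{nn}+\sum_{l<n}R_{nl}\E g_ng_l$, and the sum is $O(\sqrt{\alpha\rho_n})$ by the bound just proved. Moreover $|q_n-g_n|\le\sum_lw_{nl}\sigma_{nl}\le C\sqrt{\alpha\rho_n}$. Thus $\E s_ng_n=\E|g_n|+O(\sqrt{\alpha\rho_n})$, and $\E|g_n|=\sqrt{2\rho_n/\pi}$.
\end{proof}

The factor $\rho_l^{-1/2}$ is very large near a reset. We show next that these blocks do not spoil the estimate at later times.

\begin{lemma}\label{weighted}
We have $\displaystyle\sum_{1\le l<n}w_{nl}\,\rho_l^{-1/2}\le C\sqrt\alpha\,L(\rho_n)^{18}\le C\sqrt\alpha\,\rho_n^{-1/2}$.
\end{lemma}

\begin{proof}
Divide the blocks according to the dyadic size of $\rho_l$. By \eqref{zones} and Lemma \ref{response}, for $j\le n$ and $t\le1$,
\begin{equation}\label{dyadic}
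\sum_{l<j:\ \rho_l\ge t}w_{jl}\,\rho_l^{-1/2}\le C\sqrt\alpha\,L(t)^3,\qquad
\sum_{l<j:\ \rho_l\ge t}|R_{jl}|\le C\sqrt\alpha\,L(t)^3 .
\end{equation}
The second bound follows from Lemma \ref{chains} by applying the first to the first link of each chain.

Let $J=\{1\le l<n:\rho_l\le c_0\rho_n\}$, for a small constant $c_0$. If $X_l\ne0$ for some $l\in J$, then in one of the intervals of \eqref{zones} either there is a visit, or $X$ is nonzero at the first block of $J$. This has probability at most $Cc_0\rho_n$. By \eqref{open} and the Gaussian tail of $G$, the following event therefore has probability at least $\rho_n/2$: the state is not irregular, $X_n\ne0$, $X_l=0$ for all $l\in J$, and $|G|\le CL(\rho_n)$ at every visit before block $n$.

On this event, let $j$ be the block of the last visit before block $n$. Then $X_j=0$, and $j\ge l$ for all $l\in J$. By \eqref{state} and \eqref{dyadic}, $|A_j|\le CL(\rho_n)^3$.

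Now fix $l\in J$. Condition on all inputs of the state, except the noise of the last visit before block $n$ when that visit falls in a block $j\ge l$. This determines $X_1,\dots,X_l$ and $A_j$, and leaves $X_n$ with variance $4\varphi(A_j)(1-\varphi(A_j))$. Hence
\[
\sigma_{nl}\ge\sigma_*:=\exp\big(-CL(\rho_n)^6\big)\qquad(l\in J).
\]
Enlarge $C$ so that $t=\sigma_*^4\le c_0\rho_n$. The first bound of Lemma \ref{response}, summed dyadically, gives
\[
\sum_{1\le l<n:\ \rho_l<t}w_{nl}\,\rho_l^{-1/2}\le C\sqrt\alpha\,\sigma_*^{-1}t^{1/4}=C\sqrt\alpha .
\]
The other blocks are covered by \eqref{dyadic}, since $L(t)\le CL(\rho_n)^6$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sampling}]
Assume \eqref{S} before block $n$. Lemma \ref{profile} gives $\rho_n\le1$. Applying Lemma \ref{weighted} to the successive links of each chain gives $\sum_lW_{nl}\rho_l^{-1/2}\le C\sqrt\alpha\,\rho_n^{-1/2}$. By Lemma \ref{chains} and \eqref{state},
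\[
|A_n-G_n-b_nX_n|\le C\sqrt\alpha\,b_nX_n^* .
\]
The constant does not depend on $n$, so this implies \eqref{S} for small $\alpha$.
\end{proof}

\subsection{Volatility for the two updating rules}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\tau=2k+2$. By Proposition \ref{sampling}, the lemmas of this section hold up to the horizon. Lemma \ref{regular} gives $\PP(V_n\text{ odd})=\rho_n+O(\beta)$, so (ii) follows from Lemma \ref{profile}. Part (iii) follows from $\PP(\II_n)\le C\beta$ and \eqref{failure}.

For (i), write $I=I_k$, and let $V$ and $\II$ be $V_n$ and $\II_n$ at the end of the period. By Lemmas \ref{regular} and \ref{profile},
\begin{equation}\label{errors}
\E[V^3;\II]\le e^{-(1+o(1))\Lambda},\qquad \min_{n\in I}\rho_n\ge e^{-(1/2+o(1))\Lambda}.
\end{equation}
Define a seminorm on processes by $\|F\|^2=\sum_{n\in I}\E[M_nF_n^2]$. Since $\delta|I|\to2$, we have $z_k\sim\|A\|^2/8$. The visits are independent of $G$, so $\|G\|^2=\delta|I|$. By \eqref{S} and \eqref{errors},
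\begin{equation}\label{triangle}
\big|\,\|A\|-\|bX\|\,\big|\le C+\alpha^{1/4}\|bX^*\|,\qquad
\|bX^*\|^2\le\frac1{\pi\alpha}\sum_{n\in I}\frac\delta{\rho_n}+o(1).
\end{equation}

For random histories, $M_n$ is independent of $X_n$. Hence $\|bX\|^2=\delta|I|/(\pi\alpha)$. Since $\rho_n\ge c$ on $I$, \eqref{triangle} gives $z_k\sim1/(4\pi\alpha)$.

For real histories, $\rho^0(2k+t)=|t|(1-|t|/2)$ for $|t|\le1$. By Lemma \ref{profile}, the singularity of $1/\rho^0$ is cut off on both sides at $|t|=e^{-(1/2+o(1))\Lambda}$. The step $\delta$ is much smaller than this. Therefore
\begin{equation}\label{log}
\sum_{n\in I}\frac\delta{\rho_n}=(1+o(1))\Lambda .
\end{equation}
Off $\II$ we have $X_{n+1}^2-X_n^2=M_n(1-2X_n^2)$. Taking expectations,
\[
2\E[M_nX_n^2]=\delta-(\rho_{n+1}-\rho_n)+r_n,\qquad\sum_{n\in I}|r_n|\le C\,\E[V^3;\II].
\]
By \eqref{errors}, $\sum_{n\in I}|r_n|/\rho_n=o(1)$. Also $|\rho_{n+1}-\rho_n|\le\delta+2\E[VM_n;\II]$. So the ratios $(\rho_{n+1}-\rho_n)/\rho_n$ are uniformly $o(1)$, and their absolute values sum to $O(\Lambda)$. Their sum thus differs by $o(\Lambda)$ from $\sum_{n\in I}\log(\rho_{n+1}/\rho_n)$. The latter is $o(1)$, because $\rho=1/2+o(1)$ at both ends of the period. It follows that
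\[
\|bX\|^2=\frac1{\pi\alpha}\sum_{n\in I}\frac{\E[M_nX_n^2]}{\rho_n}=(1+o(1))\frac\Lambda{2\pi\alpha}.
\]
With \eqref{triangle} and \eqref{log}, this gives
\[
z_k\sim\frac\Lambda{16\pi\alpha}=\frac1{16\pi^2(1+\eta^2)\alpha^2}.\qedhere
\]
\end{proof}

\section{Conclusions}

The regularized $MG$ with real histories has a thermodynamic limit at every $\alpha$. In the crowded region of this limit, the sampling formula of \cite{ACGM} remains valid to leading order after the PTD has been broken. The number of odd states follows a periodic sequence of parabolic arches, whose minima are set by the rare failures of the PTD. The resulting bursts make the volatility of each fixed period grow like $\alpha^{-2}$, while the same agents with random histories give $\alpha^{-1}$. If $\eta$ is sent to zero last, the first volatility is asymptotically the square of the second.

Three things are not proved here. We do not treat the unregularized game: the sessions are kept, and $\delta$, $\epsilon$ and $\eta$ become small only after $N\to\infty$. We do not let the period $k$ tend to infinity before $\alpha$ tends to zero. Finally, our upper bound concerns the limiting law of the attendance, so it does not exclude an extra contribution to $\sigma^2/N$ from a vanishing fraction of the rounds. Since the leading term does not depend on $\delta$, $\epsilon$ or $k$, we conjecture that $(4\pi\alpha)^{-2}$ is also the small-$\alpha$ law of the long-run volatility of the original game in the thermodynamic limit.

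\end{document}
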